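# Solving the PSM String Sanitization Problem Exactly in $O(|E|^{1.072})$ Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Private and Similar Multiplicities (PSM) problem is the optimization step in the string sanitization framework of Chen et al. (ICDM 2021). Given the multiplicities of a multiset $E$ of substrings, it asks for integer multiplicities that obey caps set by a parameter $\gamma\le1$ and are closest to the input in normalized $L_1$ distance. The exact algorithm of Chen et al. takes $O(|E|^4)$ time and $O(|E|^2)$ space. We give a deterministic exact algorithm that takes $O(|E|+\gamma^{11/14}|E|^{15/14+\eta})$ time, for every fixed $\eta>0$, and $O(\sqrt{|E|})$ working space. As in the earlier analysis, word operations and the evaluation of a cap have unit cost. The time is $O(|E|^{1.072})$ on all instances, and it is linear when $\gamma=O(|E|^{-1/10})$. We also prove that PSM is NP-hard for multiplicities written in binary. Under the Strong Exponential Time Hypothesis, instances with $n$ multiplicities cannot be solved in $|E|^{1-\eta}n^{O(1)}$ time.**

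***Index Terms*—data sanitization, string algorithms, apportionment, lattices, fine-grained complexity**

## I. Introduction

Many mining tasks see a string only through the relative frequencies of its length-$k$ substrings. Frequent pattern mining and alignment-free clustering of genomes are two examples. A sanitized string remains useful for such tasks if these frequencies change little.

**The Setting.** Chen, Dong, Fan, Loukides, Pissis, and Stougie [1] represent the length-$k$ substrings of a string $S$ as the edge multiset $E$ of its de Bruijn graph. Their sampling mechanism caps the output multiplicity of each edge. The caps depend on the privacy parameters through $\gamma=\min(\epsilon,\ln\frac1{1-\delta})$. The PSM problem asks for the output multiplicities that best preserve the relative frequencies under these caps.

Their main algorithmic result [1, Theorem 3] solves PSM in $O(|E|^4)$ time and $O(|E|^2)$ space. For long strings they therefore turn to linear-time heuristics. We show that an exact solution can be found in time close to that of the heuristics.

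**Our Contributions.**

1. We design EXACT-SWEEP, a deterministic exact algorithm for PSM. It visits the possible output sizes in increasing order and repairs the optimum for one size into an optimum for the next. It thus also finds the optimal distance for every output size. See Section V.

2. We prove that EXACT-SWEEP takes $O(|E|+\gamma^{11/14}|E|^{15/14+\eta})$ time, for every fixed $\eta>0$, and $O(\sqrt{|E|})$ working space in the unit-cost model of Section III. The time is always $O(|E|^{1.072})$. It is $O(|E|)$, which is optimal, if $\epsilon$ or $\delta$ is $O(|E|^{-1/10})$. The proof shows that an expensive repair forces many points of a lattice into a small box, and that this can happen for only a few output sizes. See Section VI.

3. We prove that PSM is NP-hard when the multiplicities are written in binary. Under the Strong Exponential Time Hypothesis (SETH), it has no $|E|^{1-\eta}n^{O(1)}$-time algorithm, where $n$ is the number of multiplicities. For constant $\gamma$, this leaves a factor of $|E|^{1/14+o(1)}$ between our bounds. See Section VII.

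Our results are theoretical, and we report no experiments.

## II. Teaser: Changing the Output Size

Two examples show what an exact algorithm must handle. Both use the multiplicities $(53,33,14)$, taken from [2], with $\gamma=0.2$. The caps are then $(10,6,2)$.

**Example 1.** The largest feasible output, $(10,6,2)$, has normalized $L_1$ distance about $0.058$. The optimum is $(8,5,2)$, with distance $1/75\approx0.013$. The best output size therefore has to be searched for.

**Example 2.** The best output of size 10 is $(5,3,2)$, and the best of size 11 is $(6,4,1)$. The third entry decreases although the size increases. In apportionment this is called the Alabama paradox. Our algorithm first moves one unit from the third entry to the first, and then adds a unit to the second. Our main task is to bound the total number of such moves.

## III. Background and Related Work

**The PSM Problem.** For an integer $a\ge2$, define the *cap* $u(a)=\lfloor\gamma/\ln\frac a{a-1}\rfloor$.

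**Problem 1** (PSM [1])**.** The input is a sequence $M=(m_1,\dots,m_n)$ of integers $m_i\ge2$ and a number $\gamma\in(0,1]$. Among the nonzero integer sequences $X=(x_1,\dots,x_n)$ with $0\le x_i\le u(m_i)$, find one that minimizes
$$L_1(M,X)=\sum_{i=1}^n\left|\frac{m_i}{\sum_jm_j}-\frac{x_i}{\sum_jx_j}\right|.$$

We write $N=|E|=\sum_im_i$ and $U=\sum_iu(m_i)$, and call $\zeta=\sum_ix_i$ the *size* of $X$. Since
$$a-1<\Big(\ln\frac a{a-1}\Big)^{-1}<a,\tag{1}$$
we have $U\le\gamma N\le N$. The instance is infeasible if $U=0$, so we assume $U\ge1$.

Let $A$ be the set of distinct entries of $M$, which we call *values*. Let $w(a)$ be the number of entries equal to $a$. Distinct positive integers with sum at most $N$ number at most $\sqrt{2N}$, so $|A|\le\sqrt{2N}$. We write $x^+=\max(x,0)$.

**Model and Scope.** We use a RAM with words of $\Theta(\log N)$ bits. As in [1], evaluating a cap costs $O(1)$; we need only $|A|$ evaluations. Working space excludes the input and the output.

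We study PSM as an optimization problem and make no privacy claim. The privacy proof in [1] treats $X$ as fixed, whereas an optimal $X$ depends on $M$. Publishing it is not by itself differentially private: for $\gamma=1$, the neighboring inputs $(2,2)$ and $(2,3)$ have the unique optima $(1,1)$ and $(1,2)$.

**Apportionment and Quantization.** For a fixed size and no caps, the largest remainder method minimizes the $L_1$ distance; see Böcherer and Geiger [3]. Fixed-size problems with separable convex costs are solved by selecting the cheapest increments [4], [5]. Janson and Linusson [2] compute the asymptotic frequency of the Alabama paradox for rationally independent shares. They pass from one size to the next by first transferring seats from smaller to larger states and then adding a seat. We use the same two phases, but need a worst-case bound for integer inputs with caps.

**Levels in Arrangements.** Our sweep follows a moving level in a weighted arrangement of lines. Tracing a level with dynamic convex hulls is due to Edelsbrunner and Welzl [6], and Lemma 2(III) is an analogue of Lovász's lemma on halving lines [7]. Dey [8] bounded the number of halving lines of $p$ points by $O(p^{4/3})$. A recent preprint lowers this exponent by an unspecified constant [9]. For dense point sets, Edelsbrunner, Valtr, and Welzl [10] obtained the exponent $5/4$. We borrow their idea of treating long and short edges separately. Our count of the short ones uses the arithmetic structure of PSM.

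**Tools.** The upper bound uses two published results.

- A set of $p$ planar points can be maintained in $O(p)$ space so that an insertion, a deletion, or a query for an extreme point in a given direction takes $O(\log^2p)$ time [11].
- Let $\Delta$ be the largest number of divisors of an integer in $[1,N]$. Then $\Delta=O(N^\eta)$ for every fixed $\eta>0$ [12, Theorem 315].

## IV. Classic Allocation Methods & Their Limitations

**Algorithm for Fixed $\zeta$.** We first put the cheapest-increment rule in the form we need. A *slot* is a pair $(i,j)$ with $1\le j\le u(m_i)$. It represents the $j$-th unit of $x_i$. Its *key* at size $\zeta$ is $z_\zeta(m_i,j)$, where
$$z_\zeta(a,j)=Nj-\zeta a.$$
A selection of slots is *$\zeta$-sorted* if no selected slot has a larger key than an unselected one.

**Lemma 1.** *Take a $\zeta$-sorted selection of $\zeta$ slots, and let $x_i$ count its slots with first coordinate $i$. Then $X$ is optimal among the feasible sequences of size $\zeta$, and*
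$$L_1(M,X)=\frac{2\Phi}{N\zeta},\qquad\text{where }\Phi=\sum_i(Nx_i-\zeta m_i)^+.$$

*Proof.* For every sequence of size $\zeta$, the numbers $Nx_i-\zeta m_i$ sum to zero. This gives the formula. Let $\psi(z)=z^+-(z-N)^+$, which is nondecreasing. By telescoping,
$$\Phi=\sum_i\sum_{j=1}^{x_i}\psi\big(z_\zeta(m_i,j)\big).$$
So for every feasible sequence, $\Phi$ is a sum of $\psi$ over $\zeta$ slots. A sorted selection minimizes this sum over all sets of $\zeta$ slots. Keys increase strictly with $j$, so the selection consists exactly of the slots $(i,j)$ with $j\le x_i$. ∎

**Limitations.** This rule already improves on the dynamic program of [1]. However, applying it separately to each of the $U$ sizes takes quadratic time. Handling equal entries together still costs $|A|$ operations per size, and $U|A|$ can be of order $N^{3/2}$. To do better, we share work between sizes.

## V. Exact Algorithm for PSM

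The $w(a)$ slots $(i,j)$ with $m_i=a$ always have equal keys. We call them the *group* $(a,j)$ and record only how many of them are selected. A group is *empty* if none is selected and *full* if all are. Algorithm 1 uses the keys $z_\zeta$ throughout round $\zeta$.

**Algorithm 1** EXACT-SWEEP

```
start with no slot selected
for ζ = 1, ..., U do                                       ▷ round ζ
    while the selection is not ζ-sorted do
        (a, j)  ← a nonempty group of largest key          ▷ donor
        (b, j') ← a non-full group of smallest key         ▷ receiver
        transfer, in one batch, as many selections as
          possible from the donor to the receiver          ▷ move a → b
    select one slot in a non-full group of smallest key
    remember ζ if Φ/ζ is the smallest ratio so far
repeat the sweep up to the remembered ζ and return its sequence X
```

Selecting a slot of smallest key keeps the selection sorted. Hence round $\zeta$ ends with a $\zeta$-sorted selection of $\zeta$ slots, and Lemma 1 shows that the output is optimal. Part (I) of the next lemma shows that each round terminates.

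**Lemma 2.** *The moves have the following properties.*

*(I) Within a round, each move can be assigned its donor or its receiver so that no group is assigned twice.*

*(II) If $(a,j)$ is any donor and $(b,j')$ is any receiver of round $\zeta$, then*
$$0<z_\zeta(a,j)-z_\zeta(b,j')\le b-a.\tag{2}$$
*In particular, $a<b$. Distinct groups taking part in the moves of a round have distinct values.*

*(III) For every real $x$, at most $U$ moves $a\to b$ in the whole sweep satisfy $a\le x<b$.*

*Proof.* A move cannot increase the largest key of a nonempty group, and it cannot decrease the smallest key of a non-full group. Within a round, donor keys are therefore nonincreasing and receiver keys are nondecreasing. In the latest move the donor has the larger key, so every donor so far has a larger key than every receiver so far. Thus no group plays both roles. Each move empties its donor or fills its receiver, and that group takes part in no later move of the round. Assigning it to the move proves (I).

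It follows that every donor was nonempty, and every receiver was non-full, when the round began. The selection was then $(\zeta-1)$-sorted, so $z_{\zeta-1}(a,j)-z_{\zeta-1}(b,j')\le0$. Passing to $\zeta$ adds $b-a$ to this difference, which proves (2). Keys of distinct groups with the same value differ by at least $N$. Since $b-a<N$, inequality (2) rules out two donors, or two receivers, with the same value. This proves (II).

For (III), consider the number of selected slots whose value exceeds $x$. It never decreases, because every move goes to a larger value. Each move with $a\le x<b$ increases it, and it never exceeds $U$. ∎

**Lemma 3.** *If the sweep makes $K$ moves, then* EXACT-SWEEP *can be implemented in $O(N+(U+K)\log^2N)$ time and $O(\sqrt N)$ working space.*

*Proof.* We find $A$ and $w$ by counting the entries up to $\sqrt N$ in an array and sorting the at most $\sqrt N$ larger entries.

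The groups of a value $a$ are filled in increasing order of $j$ and emptied in decreasing order. Their state is thus described by the number $y(a)$ of selected slots of value $a$. Only the last nonempty group of a value can be the next donor, and only its first non-full group can be the next receiver. We store these candidates as points $(a,j)$ in two copies of the structure of [11]. The key is a linear function of $(a,j)$, so the loop test and each choice of a group are extreme-point queries. A move or a new selection causes $O(1)$ updates.

It remains to maintain $\Phi$. If $y(a)=jw(a)+r$ with $0\le r<w(a)$, then value $a$ contributes
$$r\,\big(N(j+1)-\zeta a\big)^++\big(w(a)-r\big)\big(Nj-\zeta a\big)^+.$$
Each currently positive term is a decreasing linear function of $\zeta$. We keep these terms in a search tree ordered by their zeros, and we maintain the two coefficients of their sum. When $\zeta$ increases, we delete the terms that are no longer positive. When $y(a)$ changes, we replace its at most two terms. This takes $O((U+K)\log N)$ time in total.

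All structures have size $O(\sqrt N)$ and are initialized in $O(N)$ time. All integers have $O(\log N)$ bits, and ratios are compared by cross-multiplication. To output $X$, we give $j+1$ to the first $r$ entries of value $a$ and $j$ to the others. ∎

## VI. Time and Space Complexity of EXACT-SWEEP

We now bound $K$. By Lemma 2(III), a sweep with many moves must have many moves between nearby values. By (2), the groups in such moves also have nearby keys. The points (value, key) of round $\zeta$ all lie in the lattice
$$\Lambda_\zeta=\{(a,z)\in\mathbb Z^2:\ z\equiv-\zeta a\pmod N\}.$$
We show that few of these lattices have many such points close together.

**Lemma 4.** *Let $e$ be an integer with $1\le e\le\ell$. At most $3\ell$ integers $\zeta\in[1,N]$ have a vector $(e,z)\in\Lambda_\zeta$ with $|z|\le\ell$. Hence at most $3\ell^2$ of them have such a vector for some $e\in[1,\ell]$.*

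*Proof.* Let $g=\gcd(e,N)\le\ell$. The number $z$ must be a multiple of $g$, which leaves at most $2\ell/g+1$ choices. Each choice gives $g$ values of $\zeta$, and $2\ell+g\le3\ell$. ∎

**Clusters.** For a power of two $B$, call $A_B=A\cap[B,2B)$ a *band*. Its cardinality $d$ satisfies
$$d\le N/B.\tag{3}$$
The *rank* of a value is its position in the sorted band.

Fix a band, a power of two $c\ge4$, and reals $L\in[1,N]$ and $R\ge1$. A *cluster* of round $\zeta$ is a set of $c$ points $(a,z)\in\Lambda_\zeta$ such that:

- their first coordinates are distinct values of $A_B$, whose ranks differ by at most $R$;
- any two points differ by at most $L$ in each coordinate.

A cluster is *flat* if some line contains at least $c/2$ of its points. Otherwise it is *spread*.

**Lemma 5.** *Let $T_{\rm all}$, $T_{\rm flat}$, and $T_{\rm spread}$ count the rounds that have a cluster, a flat cluster, and a spread cluster, respectively. With absolute implied constants,*

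*(I) $T_{\rm all}=O(L^2/c)$;*

*(II) $T_{\rm flat}=O(L^2/c^2)$ and $T_{\rm flat}=O(\Delta dRL/c^3)$;*

*(III) $T_{\rm spread}=O\big(dR^2L^2/(Nc^3)\big)$.*

*Proof.* (I) A cluster lies in a square of side $L$. Divide the square into $p^2$ equal squares, where $p=\lceil\sqrt c\rceil-1\ge\sqrt c/2$. Since $p^2<c$, two points share a small square. Their difference is a vector as in Lemma 4, with $\ell=2L/\sqrt c$.

(II) Take a line containing $c/2$ points of the cluster. It is not vertical, because the values are distinct. The vectors of $\Lambda_\zeta$ parallel to it are the integer multiples of one vector $(q,z)$ with $q\ge1$. The two extreme points on the line differ by at least $c/2-1\ge c/4$ times this vector. Hence $q$ and $|z|$ are at most $\ell=4L/c$, and Lemma 4 gives the first bound.

For the second bound, the line supplies at least $\binom{c/2}2\ge c^2/16$ pairs of values $a<a'$. Each pair has $q\mid a'-a$ and rank difference at most $R$. The band has at most $dR$ pairs with such a rank difference. A fixed pair allows at most $\Delta$ choices of $q\le\ell$, and each choice occurs in at most $3\ell$ rounds by Lemma 4. Therefore $T_{\rm flat}\,c^2/16\le dR\cdot\Delta\cdot3\ell$.

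(III) In a spread cluster, the line through any two points misses more than $c/2$ points. The cluster thus has at least $c(c-1)(c/2)/6\ge c^3/24$ non-collinear triples. The band has at most $dR^2$ triples of values $a<a'<a''$ whose ranks differ by at most $R$. It suffices to show that each of them gives a non-collinear triple of a cluster in at most $24L^2/N$ rounds.

Put $e=a'-a$, $f=a''-a$, and $g=\gcd(e,f)$. We may assume $1\le e<f\le L$. In such a round $\zeta$, the differences from the first point are
$$(e,\,Ni-\zeta e)\qquad\text{and}\qquad(f,\,Nj-\zeta f)$$
for some integers $i$ and $j$. Both second coordinates have absolute value at most $L$. The determinant of the two vectors is $Nh$, where $h=ej-fi$. We count the choices of $h$, $j$, and $\zeta$ in turn.

- The points are not collinear, so $h$ is a nonzero multiple of $g$. Also $|h|\le2fL/N$. This leaves at most $4fL/(Ng)$ choices.
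- From $|Nj-\zeta f|\le L\le N$ and $1\le\zeta\le N$, we get $0\le j\le f+1<2f$. Given $h$, the congruence $ej\equiv h\pmod f$ leaves at most $2g$ choices of $j$.
- Given $j$, we have $|\zeta-Nj/f|\le L/f$. This leaves at most $2L/f+1\le3L/f$ choices of $\zeta$.

The product of the three bounds is $24L^2/N$. ∎

**Counting Moves.** For each kind of cluster, Lemma 5 gives one bound that is useful for small $B$ and one that is useful for large $B$. Combining them eliminates $B$.

**Lemma 6.** *The sweep makes $K=O(\Delta^{1/7}U^{11/14}N^{2/7}\log^2N)$ moves.*

*Proof.* A move between different bands crosses $B-\frac12$ for some power of two $B\le N$. By Lemma 2(III), there are $O(U\log N)$ such moves.

Now fix a band $A_B$ with $d$ values, and consider only moves with both ends in it. The *length* of a move $a\to b$ is $b-a$. Its *rank length* is the difference of the ranks of $b$ and $a$. Summing Lemma 2(III) over the integers $x\in[B,2B)$ bounds the total length by $UB$. Summing it over $x\in A_B$ bounds the total rank length by $Ud$.

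Rounds with fewer than eight moves in the band contribute $O(U)$ moves. For a power of two $c\ge4$, suppose that $T\ge1$ rounds have at least $2c$ and fewer than $4c$ moves in the band. Put $W=Tc$. These rounds contribute fewer than $4W$ moves. There are $O(\log^2N)$ pairs $(B,c)$, and $U\le U^{11/14}N^{2/7}$. It therefore suffices to prove
$$W=O(\Delta^{1/7}U^{11/14}N^{2/7}).\tag{4}$$

*Finding clusters.* By Markov's inequality, at least $T/2$ of these rounds have total length at most $4UB/T$ and total rank length at most $4Ud/T$. Fix such a round. By Markov's inequality again, at least half of its moves have length at most $8UB/W$ and rank length at most $8Ud/W$. Choose $c$ of these moves.

Every donor value is smaller than every receiver value, so the intervals $[a,b]$ of the chosen moves have a common point. Their values thus differ by at most $L$, and their ranks by at most $R$, where
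$$L=\min(16UB/W,\,N),\qquad R=16Ud/W.$$
Among their groups, the largest key belongs to a donor and the smallest to a receiver. By (2), the keys also differ by at most $L$. By Lemma 2(I) and (II), the groups assigned to the chosen moves have $c$ distinct values. Their points (value, key) therefore form a cluster.

Consequently $T\le4T_{\rm flat}$ or $T\le4T_{\rm spread}$. In both cases we use $T\le U$, which gives $W^2\le U\cdot Tc^2$ and $W^3\le U^2\cdot Tc^3$.

*Flat case.* Lemma 5(II) gives $W^2=O(UL^2)$ and $W^3=O(\Delta U^2dRL)$. Substituting for $L$ and $R$ and using (3), we obtain
$$W^4=O(U^3B^2),\qquad W^5=O(\Delta U^4d^2B)=O(\Delta U^4N^2/B).$$
The first bound times the square of the second is $W^{14}=O(\Delta^2U^{11}N^4)$, which is (4).

*Spread case.* Lemma 5(I) and (III) give $W=O(L^2)$ and $W^3=O(U^2dR^2L^2/N)$. The same substitutions yield
$$W^3=O(U^2B^2),\qquad W^7=O(U^6d^3B^2/N)=O(U^6N^2/B).$$
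The first bound times the square of the second is $W^{17}=O(U^{14}N^4)$. Since $U\le N$,
$$U^{14/17}N^{4/17}\le U^{11/14}N^{65/238}\le U^{11/14}N^{2/7}.$$
So (4) holds in this case too. ∎

Lemmas 3 and 6 give our main result.

**Theorem 1.** *In the model of Section III, for every fixed $\eta>0$,* EXACT-SWEEP *solves* PSM *deterministically in*
$$O\big(|E|+\gamma^{11/14}|E|^{15/14+\eta}\big)$$
*time using $O(\sqrt{|E|})$ working space. In particular, it takes $O(|E|^{1.072})$ time for every $\gamma\le1$. Within the same bounds, it can report the optimal distance for every feasible output size.*

*Proof.* By Lemma 1, round $\zeta$ yields the optimal distance for size $\zeta$. By Lemmas 3 and 6, the working space is $O(\sqrt N)$ and the time is $O(N+\Delta^{1/7}U^{11/14}N^{2/7}\log^4N)$. Now use $U\le\gamma N$, the divisor bound, and $15/14<1.072$. ∎

**Corollary 2.** *For every fixed $\alpha>1/11$, instances with $\gamma=O(|E|^{-\alpha})$ are solved in $O(|E|)$ time in the same model. This includes all instances in which $\epsilon$ or $\delta$ is $O(|E|^{-1/10})$.*

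*Proof.* We have $15/14-11\alpha/14<1$, so Theorem 1 with a small enough $\eta$ gives linear time. For the second claim, note that $\gamma\le\epsilon$ and $\gamma\le\min(1,\ln\frac1{1-\delta})\le2\delta$. ∎

Linear time is optimal as a function of $|E|$, because the output can have $\Theta(|E|)$ entries.

## VII. Lower Bounds for PSM

When $n$ is small, $M$ takes far fewer than $|E|$ bits to write down, and one might hope for a much faster algorithm. We give evidence against this. SETH [13] states that for every $\eta>0$ there is a $\kappa$ such that $\kappa$-SAT on $v$ variables has no $O(2^{(1-\eta)v})$-time algorithm.

We encode assignments by residues, following Stockmeyer and Meyer [14]. The output size then acts as a common denominator, as in Lagarias's hardness result for simultaneous Diophantine approximation [15]. Our construction must also handle the normalized objective, the caps, and the requirement that the entries of $X$ sum to the denominator. Below, $\|x\|$ is the distance from $x$ to the nearest integer.

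**From Clauses to Congruences.** Take a $\kappa$-CNF formula with at least one clause and with no empty, repeated, or tautological clause. Split its $v$ variables into $r$ blocks of at most $b$ variables. Choose distinct odd primes $p_1,\dots,p_r\ge2^b$, and let $\Pi$ be their product. An integer $s$ encodes the assignment that gives block $i$ the low-order bits of $s\bmod p_i$. By the Chinese remainder theorem, any $\Pi$ consecutive integers encode all assignments.

For each clause, let $q$ be the product of the primes of the blocks it touches. List the congruences $s\equiv\rho\pmod q$, with $0\le\rho<q$, under which the clause is false. Let $F\ge1$ be the total length of the list and $Q\ge3$ its largest modulus. Let $\nu(s)$ count the listed congruences that $s$ satisfies. The formula is satisfiable if and only if $\nu(s)=0$ for some $s$.

**From Congruences to Multiplicities.** Set
$$D=48FQ,\qquad P=\Pi D^2,\qquad\gamma=\frac3{2D},\qquad\theta=\frac1{2Q}.$$
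Since $1/\gamma$ is an integer, (1) gives the caps explicitly as $u(a)=\lfloor\gamma(a-1)\rfloor$.

For each listed congruence and each of the four shifts $\sigma=\theta,-\theta,\frac12,\frac12$, choose $h\in\{0,\dots,D-1\}$ with $\|h/D+\rho/q-\sigma\|\le1/D$. Define the *offset* $e=P/q+h$. This gives $4F$ offsets, counted with repetition, each at most $P/2$. The sequence $M$ consists of:

- the entries $P+e$ and $P-e$ for every offset $e$;
- $8F$ copies each of $P+D$ and $P-D$;
- $32F$ copies of $P$.

Thus $n=56F$ and $N=nP=O(\Pi F^3Q^2)$.

**Lemma 7.** *The formula is satisfiable if and only if some feasible $X$ has $\frac NDL_1(M,X)\le2F+\frac1Q$.*

*Proof.* For a listed congruence and an integer $s$, put $x=(s-\rho)/q$ and consider
$$\|x+\theta\|+\|x-\theta\|+2\|x+\tfrac12\|.$$
If $x$ is an integer, this equals $1+1/Q$. Otherwise $\theta\le\|x\|\le\frac12-\theta$, because $q$ is odd and at most $Q$, and the expression equals $1$.

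For a sequence $X$ of size $\zeta$, put $t=\zeta/N$. Write $tP=s+\alpha$ with $s$ an integer and $|\alpha|\le\frac12$, and write $tD=1+\beta$. Each offset satisfies
$$te=\frac sq+\frac hD+\frac\alpha q+\frac{\beta h}D.$$
So $\|te\|$ differs from $\|(s-\rho)/q+\sigma\|$ by at most $|\alpha|+|\beta|+1/D$. Summing over the offsets gives
$$\Big|\sum_e\|te\|-F-\frac{\nu(s)}Q\Big|\le4F\Big(|\alpha|+|\beta|+\frac1D\Big).\tag{5}$$
Let $C=\sum_i|x_i-tm_i|$. Then $\frac NDL_1(M,X)=C/(tD)$.

*Satisfiable formulas.* Choose $s\in[\Pi D,\Pi D+\Pi)$ with $\nu(s)=0$, and let $\zeta=ns$. Then $\alpha=0$ and $0\le\beta<1/D$. Let $[te]$ be an integer nearest to $te$. Give the entries $P\pm e$ the outputs $s\pm[te]$, the entries $P\pm D$ the outputs $s\pm1$, and the entries $P$ the output $s$. These outputs sum to $\zeta$.

Each $x_i$ is within $\frac12$ of $tm_i$. Since $D\ge144$ and $m_i/D\ge\Pi D/2$, we have
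$$0\le x_i\le\Big(1+\frac1D\Big)\frac{m_i}D+\frac12\le\gamma(m_i-1),$$
so $X$ is feasible. By (5),
$$\frac C{tD}\le C=2\sum_e\|te\|+16F\beta\le2F+\frac{32F}D<2F+\frac1Q.$$

*Unsatisfiable formulas.* Let $X$ be feasible. Then $0<t\le\gamma$, so $0<tD\le\frac32$. We have $C\ge\sum_i\|tm_i\|$, and $\|t(P\pm y)\|\ge\|ty\|-|\alpha|$ for every $y$. Hence
$$C\ge2\sum_e\|te\|+16F\|tD\|+8F|\alpha|.$$
If $tD<\frac12$, then $C/(tD)\ge16F>2F+1/Q$. Otherwise $\|tD\|=|\beta|$, and (5) with $\nu(s)\ge1$ gives
$$C\ge C_0+8F|\beta|,\qquad\text{where }C_0=2F+\frac2Q-\frac{8F}D=2F+\frac{11}{6Q}.$$
Since $C_0\le8F$, we get $C\ge C_0(1+|\beta|)\ge C_0\,tD$. Therefore $C/(tD)\ge C_0>2F+1/Q$. ∎

**Theorem 3.** PSM *is NP-hard when its multiplicities are written in binary. Under SETH, there are no constants $\eta>0$ and $\lambda$ such that* PSM *can be solved in $O(|E|^{1-\eta}n^\lambda)$ time.*

*Proof.* For NP-hardness, take $\kappa=3$, blocks of one variable, and the first $v$ odd primes. Then $F$, $Q$, and $\log\Pi$ are polynomial in $v$, so Lemma 7 is a polynomial-time reduction from 3-SAT.

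For the second claim, we may assume $\eta<1$ and $\lambda\ge0$. Fix $\kappa$ and a constant $r$, and let $b=\lceil v/r\rceil$. By Bertrand's postulate, we can choose $p_i$ between $2^{b+i-1}$ and $2^{b+i}$. Then $\Pi=O(2^v)$, $Q=O(2^{\kappa v/r})$, and $F\le Qv^{O(1)}$. The instance is built in $2^{O(\kappa v/r)}v^{O(1)}$ time, and it satisfies
$$n\le2^{\kappa v/r}v^{O(1)},\qquad|E|\le2^{(1+5\kappa/r)v}v^{O(1)}.$$
If $r$ is large enough in terms of $\kappa$, $\eta$, and $\lambda$, the supposed algorithm decides $\kappa$-SAT in $O(2^{(1-\eta/2)v})$ time. This holds for every $\kappa$, contradicting SETH. ∎
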